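# Which Permutations Pass the Typicality Test? An Exact Exponent for Two Sequences and an Uncomputable One for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Typicality matching accepts a labeling of correlated graphs when the permuted adjacency matrices are jointly typical. This paper asks which wrong permutations are the most likely to be accepted. The distributions are fixed and have finite alphabets, and the typicality tolerance tends to zero after the length tends to infinity. For two sequences and a given fraction of fixed points, the worst-case exponent is determined exactly. If the smaller alphabet has $l$ symbols, cycles of length at most $200l$ attain it. This order is sharp: for every even $l\ge150$ there are a distribution and a fraction of fixed points for which only cycles of length $l$ attain it. The exact exponent for accepting a substantially wrong labeling of two graphs with known communities is also derived. For three sequences whose permutations disagree pairwise at every index, the worst-case exponent is shown to be uncomputable. No algorithm that takes the alphabets and the distribution as input approximates it to within a fixed additive constant.

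## I. Introduction

In graph matching, two graphs with correlated edges are observed and the correspondence between their vertices is sought. The typicality matching scheme of Shirani, Garg and Erkip [1], [2] keeps every labeling under which the two adjacency matrices look jointly typical. Its analysis rests on one estimate. Let $(X^n,Y^n)$ be i.i.d. with law $P$, and let $\pi$ have $\alpha n$ fixed points. By [1, Theorem 1], the probability that $(X^n,\pi(Y^n))$ is jointly typical has exponent at least
$$\tfrac14 D\big(P\,\|\,(1-\alpha)P_XP_Y+\alpha P\big).$$

The estimate was refined and extended to several sequences in [3], [4]. In [4] the constant is raised to $1/3$, the bound $I(X;Y)/2$ is obtained for $\alpha=0$, and the interest of finding the largest valid exponent is noted. These two-sequence bounds see a permutation only through its fixed points. Likelihood-based analyses of alignment do use the cycle structure, and they bound long cycles by transpositions [5, Theorem 4], [6]. In the bee identification problem 3-cycles can dominate, but this is because they are more numerous [7]. One might therefore expect transpositions to be extremal for the typicality test as well. To our knowledge, the question has not been examined.

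We show that transpositions are extremal for binary alphabets, but not in general. The longest cycle that may be needed grows linearly with the alphabet size. This yields a finite-dimensional formula for the best possible exponent in the estimate above. We then show that no computable formula exists for three sequences with pairwise disagreeing permutations. The proof is a reduction from the subgroup tests of Bowen, Chapman, Lubotzky and Vidick [8], [9]. Undecidability is known elsewhere in information theory, for example in network coding [10]. Here it arises from one i.i.d. source and one typicality test.

Section II gives the definitions. Section III treats permuted sequences, and Section IV applies the results to graphs. Section V contains the result for three sequences, and Section VI concludes. The proofs are collected in the Appendix.

## II. Preliminaries

Logarithms are natural and alphabets are finite. Distributions do not depend on $n$, and symbols of marginal probability zero are discarded. We write $\langle Q,f\rangle=\sum_zQ(z)f(z)$.

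### A. Problem Formulation

**Definition 1 (Correlated Graphs with Communities).** The vertex set $[n]$ is divided into $c$ known communities of sizes $n_a$, where $n_a/n\to\rho_a>0$. A vertex pair $e$ with endpoints in communities $a$ and $b$ carries marks $(X_e,Y_e)\sim P_{ab}=P_{ba}$, independently of all other pairs. The correct labeling is taken to be the identity.

**Definition 2 (Ambiguity Set [1]).** The set $\widehat\Sigma_\epsilon$ consists of the community-preserving vertex permutations $\tau$ with the following property. For all $a\le b$, the empirical distribution of $(X_e,Y_{\tau(e)})$ over the pairs $e$ between $a$ and $b$ is within $\epsilon$ of $P_{ab}$ in every entry.

### B. Permutations and Typical Sequences

**Definition 3 (Exponent).** Let $(X_{1,i},\dots,X_{m,i})$, $i\in[n]$, be i.i.d. with law $P$. For permutations $\pi_1,\dots,\pi_m$ of $[n]$, let $T_n$ be the empirical distribution of the tuples $(X_{1,\pi_1(i)},\dots,X_{m,\pi_m(i)})$. Given such permutations for every large $n$, their exponent is
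$$\lim_{\epsilon\downarrow0}\ \liminf_{n\to\infty}\ -\frac1n\log\Pr\big(\|T_n-P\|_\infty\le\epsilon\big).$$
For $m=2$ we write the permuted pairs as $(X_i,Y_{\pi(i)})$.

**Definition 4 (Worst-Case Exponents).** For $m=2$, $E_2^*(P,\alpha)$ is the infimum of the exponent over permutations whose fraction of fixed points tends to $\alpha$. For $m=3$, $E_3^*(P)$ is its infimum over *discordant* triples, meaning that $\pi_1(i),\pi_2(i),\pi_3(i)$ are distinct for every $i$.

**Definition 5 (Cycle Profile).** A profile is a probability distribution $\beta$ on the compact space $\{1,2,\dots,\infty\}$. The profile of a permutation is the law of the length of the cycle through a uniform index. The profile $\beta\vee\beta'$ is the law of the least common multiple of independent samples from $\beta$ and $\beta'$, taken to be $\infty$ if either sample is.

Profiles form a compact convex set under weak convergence, and $\vee$ is continuous. Every profile is a limit of profiles of permutations: take $\lfloor\beta_kn/k\rfloor$ cycles of each finite length $k$, and one cycle on the remaining indices.

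## III. Typicality of Permuted Sequences

Let $P$ be a law on $\mathcal X\times\mathcal Y$. For $f:\mathcal X\times\mathcal Y\to\mathbb R$, define
$$M_f(x,x')=\sum_ye^{f(x,y)}P(x',y),\qquad \Lambda_k(f)=\frac1k\log\operatorname{tr}M_f^k .$$
The matrix $M_f$ has positive entries. Hence $\Lambda_k(f)$ converges to the logarithm of its Perron root, which we call $\Lambda_\infty(f)$. Put
$$J_\beta(Q)=\sup_f\Big\{\langle Q,f\rangle-\sum_{1\le k\le\infty}\beta_k\Lambda_k(f)\Big\},\qquad E_P(\beta)=J_\beta(P).$$
The starting point is a standard transfer-matrix computation.

**Theorem 1.** If the profiles of the permutations converge to $\beta$, then $T_n$ satisfies a large deviation principle with rate function $J_\beta$. In particular, the exponent is $E_P(\beta)$.

To find the worst case, infinitely many cycle lengths must be compared. The matrix $M_f$ may have complex eigenvalues, so $\Lambda_k(f)$ need not be monotone in $k$.

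**Theorem 2.** Let $l=\min(|\mathcal X|,|\mathcal Y|)$. For every $\alpha\in[0,1]$,
$$E_2^*(P,\alpha)=\sup_f\Big\{\langle P,f\rangle-\alpha\Lambda_1(f)-(1-\alpha)\max_{2\le k\le200l}\Lambda_k(f)\Big\}.\tag{1}$$
This value equals $\min\{E_P(\beta):\beta_1=\alpha\}$, and some minimizer is supported on $\{1,\dots,200l\}$. If $l\le2$, the profile supported on $\{1,2\}$ is a minimizer.

**Theorem 3.** For every even $l\ge150$ there is a law $P$ of full support on $\mathbb Z_l\times\mathbb Z_l$ with the following property. For all $\alpha<1$ sufficiently close to $1$, the only minimizing profile is $\beta_1=\alpha$, $\beta_l=1-\alpha$.

**Remark 1.** By Sanov's theorem and the contraction principle, Theorem 2 also gives
$$E_2^*(P,\alpha)=\min\sum_{k\le200l}\frac{\beta_k}{k}D(Q_k\|P^{\otimes k}).$$
The minimum is over profiles on $\{1,\dots,200l\}$ with $\beta_1=\alpha$, and over laws $Q_k\ll P^{\otimes k}$ with $\sum_k\beta_k\bar Q_k=P$. Here $\bar Q_k$ is the law of $(X_t,Y_{t+1})$ under $Q_k$, averaged over $t\in\mathbb Z_k$. In the variables $\beta_kQ_k$, this minimizes an explicit uniformly continuous function over a polytope. Thus $E_2^*(P,\alpha)$ is computable to any accuracy for rational $P$ and $\alpha$.

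For bounds of the form used in [1], the best constant follows from Finner's inequality [11], as in the read-$k$ tail bound of [12].

**Proposition 1.** For any $m\ge2$ sequences and any permutations, with $\bar P=\mathbb E\,T_n$,
$$\Pr(\|T_n-P\|_\infty\le\epsilon)\le\exp\Big(-\frac nm\min_{\|Q-P\|_\infty\le\epsilon}D(Q\|\bar P)\Big).$$
The constant $1/m$ cannot be increased.

## IV. Matching Pairs of Correlated Graphs

The analysis in [1] bounds the probability that the ambiguity set contains a labeling with linearly many errors. The next theorem gives its exponent.

**Theorem 4.** In the model of Definition 1, fix $\delta\in(0,1)$. Let $q_n(\epsilon)$ be the probability that some $\tau\in\widehat\Sigma_\epsilon$ moves at least $\delta n$ vertices. Then
$$\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}-\frac2{n^2}\log q_n(\epsilon)=\min\sum_{a,b\in[c]}\rho_a\rho_b\,E_{P_{ab}}(\beta^a\vee\beta^b),\tag{2}$$
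where the minimum is over profiles $\beta^1,\dots,\beta^c$ with $\sum_a\rho_a(1-\beta^a_1)\ge\delta$. The same holds with $\limsup$ in place of $\liminf$.

**Corollary 1.**

(i) For binary edges, products of disjoint transpositions attain (2). Its value is the minimum of $\sum_{a,b}\rho_a\rho_bE_2^*(P_{ab},\alpha_a\alpha_b)$ over $\alpha_a\in[0,1]$ with $\sum_a\rho_a(1-\alpha_a)\ge\delta$.

(ii) For one community, the law of Theorem 3 and all sufficiently small $\delta$, the only minimizer in (2) is $\beta_1=1-\delta$, $\beta_l=\delta$.

## V. An Impossibility Result for Three Sequences

Proposition 1 shows that a bound of the type in [1] extends to any number of sequences. The exact exponent does not extend in any computable form.

**Theorem 5.** Fix any $C>0$. There is no algorithm that, given three finite alphabets and a law $P$ with rational entries on their product, outputs a number within $C$ of $E_3^*(P)$.

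**Remark 2.** Three permutations can describe an arbitrary finite action of a free group, which is how subgroup tests enter. The obstacle is that the same law $P$ both generates and tests the data. Small blocks of identical triples therefore pass the test at moderate cost, whatever $P$ was meant to encode. We overcome this by giving $P$ a rare component. Producing the common triples by permuting rare ones along 3-cycles is then much more likely than producing them in any other way.

## VI. Conclusion

For two sequences, the worst-case exponent of the typicality test is given by (1), and the cycle length needed to attain it is of the order of the alphabet size in the worst case. For three discordantly permuted sequences, the exponent is uncomputable. The constant $200$ has not been optimized. Theorem 5 uses unbounded alphabets, and it leaves open the case of three binary sequences.

## Appendix

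### A. Proof of Theorem 1

Different cycles involve independent variables. On a cycle of length $k$,
$$\mathbb E\prod_{t\in\mathbb Z_k}e^{f(X_t,Y_{t+1})}=\sum_{x\in\mathcal X^k}\prod_{t\in\mathbb Z_k}M_f(x_t,x_{t+1})=\operatorname{tr}M_f^k .$$
So a permutation with profile $\beta^{(n)}$ satisfies
$$\frac1n\log\mathbb E\,e^{n\langle T_n,f\rangle}=\sum_k\beta^{(n)}_k\Lambda_k(f),\tag{3}$$
and this converges to $\sum_k\beta_k\Lambda_k(f)$.

Each $\Lambda_k$ is convex and differentiable, including $\Lambda_\infty$, because the Perron root is simple. The gradients are probability vectors, so the limit is finite and differentiable everywhere. The Gärtner–Ellis theorem [13, Theorem 2.3.6] gives the large deviation principle. The last assertion follows from lower semicontinuity of $J_\beta$. ∎

### B. Proof of Theorem 2

**Lemma 1.** Suppose that $|w_1|,\dots,|w_l|\le1$ and $|\sum_iw_i^j|\le1$ for all $j\ge1$. Then $\sum_i|w_i|^{4l}\le e$.

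*Proof.* We first show that any $l$ points of the open unit disc, with power sums $s_j$, satisfy
$$\sum_i|w_i|^{4l}\le\frac1{2l}\sum_{j\ge1}|s_j|^2.\tag{4}$$
By continuity, assume that the points are distinct. Consider the Blaschke product
$$\Theta(z)=\prod_i\frac{z-w_i}{1-\bar w_iz}=\sum_{j\ge0}b_jz^j .$$
Let $\Pi$ be the orthogonal projection of the Hardy space $H^2$ onto $\mathcal K=(\Theta H^2)^\perp$. The space $\mathcal K$ is spanned by the functions $1/(1-\bar w_iz)$. These are eigenvectors of the backward shift $S$, with eigenvalues $\bar w_i$.

The functions $z^j\Theta$ form an orthonormal basis of $\Theta H^2$, so $\|\Pi z^t\|^2=\sum_{j>t}|b_j|^2$. Schur's inequality between eigenvalues and the Frobenius norm gives
$$\sum_i|w_i|^{4l}\le\|S^{2l}|_{\mathcal K}\|_F^2=\sum_{t\ge2l}\|\Pi z^t\|^2=\sum_j(j-2l)_+|b_j|^2\le\frac1{4l}\sum_j(j-l)^2|b_j|^2 .$$
The last sum is $\|z\Theta'-l\Theta\|^2$. On the unit circle, $|\Theta|=1$ and $z\Theta'/\Theta=l+2\operatorname{Re}\sum_{j\ge1}\bar s_jz^j$. The sum therefore equals $2\sum_j|s_j|^2$, which proves (4).

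Now apply (4) to the points $\rho w_i$, where $\rho^2=2l/(2l+1)$. Since $\sum_{j\ge1}\rho^{2j}=2l$ and $\rho^{4l}\ge1/e$, the lemma follows. ∎

**Lemma 2.** If $M$ has positive entries and rank at most $l$, then $\sup_{k\ge2}(\operatorname{tr}M^k)^{1/k}$ is attained at some $k\le200l$.

*Proof.* Scale $M$ so that the supremum is $1$. Then $0<\operatorname{tr}M^k\le1$ for all $k\ge2$. List the nonzero eigenvalues, padded with zeros, as $1\ge\lambda_1>|\lambda_2|\ge\dots\ge|\lambda_l|$. If only $\lambda_1$ is nonzero, every $k$ attains the supremum. So assume $r=|\lambda_2|>0$. Lemma 1, applied to the numbers $\lambda_i^2$, gives
$$\sum_i|\lambda_i|^{8l}\le e.\tag{5}$$

Next we use the Fejér kernel argument for power sums from [14]. The function
$$F(w)=\sum_{j=1}^{8l}\Big(1-\frac j{8l}\Big)\operatorname{Re}w^j$$
is at least $-1/2$ on the closed unit disc, and $F(1)=(8l-1)/2$. Put $v_i=(\lambda_i/r)^2$ for $i\ge2$, and let $s_j=\sum_{i\ge2}v_i^j$, which is real. Then
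$$\sum_{j=1}^{8l}\Big(1-\frac j{8l}\Big)(1+\operatorname{Re}v_2^j)\,s_j=\sum_{i\ge2}\Big[F(v_i)+\tfrac12F(v_iv_2)+\tfrac12F(v_i\bar v_2)\Big].$$
Each bracket is at least $-1$, and the bracket with $i=2$ is at least $2l-1$. The right side is thus at least $l$. The weights on the left are nonnegative and sum to at most $8l$. Hence $s_j\ge1/8$ for some $j\le8l$, and for this $j$,
$$\lambda_1^{2j}+r^{2j}/8\le\operatorname{tr}M^{2j}\le1 .$$

Let $y=\lambda_1^{16l}$ and $x=r^{16l}$. Then $0<x\le y\le1-x/8$, so $x\le8/9$ and $\lambda_1<1$. For $k\ge200l=8l+12\cdot16l$, inequality (5) gives
$$\operatorname{tr}M^k\le(1-x/8)^{12}+e\,x^{12}<1 .$$
The last step holds because the middle expression is convex in $x$, equals $1$ at $x=0$, and equals $(1+e)(8/9)^{12}<0.91$ at $x=8/9$. Also $(\operatorname{tr}M^k)^{1/k}\to\lambda_1<1$. So the supremum over $k\ge200l$ is less than $1$, and the lemma follows. ∎

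We now prove the theorem. The Chernoff bound and (3) show that every exponent in the definition of $E_2^*(P,\alpha)$ is at least
$$\sup_f\ \min_{\beta:\,\beta_1=\alpha}\Big\{\langle P,f\rangle-\sum_k\beta_k\Lambda_k(f)\Big\}.$$
The expression in braces is concave and continuous in $f$, and affine and continuous in $\beta$. By the minimax theorem, the displayed value is $\min_{\beta_1=\alpha}E_P(\beta)$. By Theorem 1, some sequence of permutations has this exponent.

The rank of $M_f$ is at most $l$. By Lemma 2, the inner minimum is unchanged when $\beta$ is restricted to lengths at most $200l$. This gives (1), and the minimax theorem on the restricted set gives a minimizer there.

If $l\le2$, the eigenvalues of $M_f$ are real. Then $\operatorname{tr}M_f^k\le(\operatorname{tr}M_f^2)^{k/2}$ for all $k\ge2$, as in [5], and transpositions are optimal. ∎

### C. Proof of Theorem 3

For a function $g$ on $\mathbb Z_l$, write $\hat g(j)=\sum_dg(d)e^{2\pi ijd/l}$. Let $a=5/l$ and
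$$g(d)=a\,\mathbf 1\{d=0\}-\mathbf 1\{d=1\}-\tfrac2l(-1)^d .$$
Then $g(0)>g(d)$ for all $d\ne0$. As $j$ ranges over the nonzero residues, $\hat g(j)$ ranges over the numbers $a+\omega$ with $\omega^l=1$ and $\omega\ne1$. Consequently,
$$\sum_{j\ne0}\hat g(j)^k=la^k-(1+a)^k<0\quad(2\le k<l),\qquad\sum_{j\ne0}\hat g(j)^l>l-e^5>0.\tag{6}$$

For small $\kappa>0$, let $p(d)=\kappa/(g(0)-g(d))$ for $d\ne0$, and give the remaining mass to $p(0)$. Set
$$P(x,y)=\frac{p(y-x)}l,\qquad\varphi=1-\frac1{lp},\qquad z_j=\frac1l\,\hat\varphi(j)\,\overline{\hat p(j)} .$$
As $\kappa\to0$, we have $l\kappa\varphi\to g-g(0)$ and $\hat p(j)\to1$. Hence $l^2\kappa z_j\to\hat g(j)$ for $j\ne0$. Fix $\kappa$ so small that the real numbers $s_k=\sum_{j\ne0}z_j^k$ have the signs in (6) for $2\le k\le l$.

Let $\theta=1-\alpha$, and let $\beta^*$ be the profile in the theorem. By concavity, $f$ attains the supremum defining $E_P(\beta^*)$ if
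$$P=(1-\theta)\nabla\Lambda_1(f)+\theta\nabla\Lambda_l(f).$$
This holds at $\theta=0$, $f=0$. On the subspace $\langle P,f\rangle=0$, the derivative of $\nabla\Lambda_1$ at $0$ is pointwise multiplication by $P$. This is an isomorphism onto the vectors with zero sum. Moreover, $\nabla\Lambda_l(0)=P_XP_Y$. The implicit function theorem therefore gives a locally unique solution
$$f_\theta(x,y)=\theta\varphi(y-x)+O(\theta^2).$$
By uniqueness and shift invariance, $f_\theta$ depends only on $y-x$.

Thus $M_{f_\theta}$ is circulant. Its Perron root is $1+O(\theta)$, and its other eigenvalues are $\theta z_j+O(\theta^2)$. For $2\le k\le l$, it follows that
$$\Lambda_k(f_\theta)-\Lambda_\infty(f_\theta)=\theta^ks_k/k+O(\theta^{k+1}).$$
For $k>l$ the difference is $O(\theta^{l+1})$, uniformly in $k$. So for small $\theta$, the unique maximizer of $\Lambda_k(f_\theta)$ over $2\le k\le\infty$ is $k=l$. Every profile $\beta\ne\beta^*$ with $\beta_1=\alpha$ then satisfies
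$$E_P(\beta)\ge\langle P,f_\theta\rangle-\sum_k\beta_k\Lambda_k(f_\theta)>E_P(\beta^*).\qquad∎$$

### D. Proof of Proposition 1

Finner's inequality states that $\mathbb E\prod_ig_i\le\prod_i(\mathbb Eg_i^m)^{1/m}$ for nonnegative functions $g_i$ of independent variables, provided each variable enters at most $m$ of them. Each original tuple enters at most $m$ permuted tuples. Together with the arithmetic–geometric mean inequality, this gives
$$\mathbb E\,e^{(n/m)\langle T_n,f\rangle}\le\langle\bar P,e^f\rangle^{n/m}.$$
The bound follows from Markov's inequality, the minimax theorem and the identity $D(Q\|\bar P)=\sup_f\{\langle Q,f\rangle-\log\langle\bar P,e^f\rangle\}$.

For sharpness, let the $m$ sequences be identical and uniform on $l\ge2$ symbols. Divide the indices into blocks of size $m$, and let $\pi_j$ shift each block cyclically by $j$. Then $D(P\|\bar P)=(m-1)\log l$. All blocks are constant with probability $l^{-(m-1)n/m}$, and on this event $T_n\to P$ in conditional probability. ∎

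### E. Proofs of Theorem 4 and Corollary 1

Since $\log n!=o(n^2)$, we may replace $q_n(\epsilon)$ by the largest probability that a single admissible $\tau$ lies in $\widehat\Sigma_\epsilon$.

Consider a vertex pair whose endpoints lie in cycles of lengths $k$ and $k'$. Its orbit has length $\operatorname{lcm}(k,k')$, unless it is one of the at most $n/2$ pairs that are antipodal in a cycle. So if the vertex profiles converge to $\beta^1,\dots,\beta^c$, the profile on the pairs between $a$ and $b$ converges to $\beta^a\vee\beta^b$. Different community pairs are independent, and Theorem 1 applies to each.

Permutations that approximate a minimizer show that the $\limsup$ is at most the right side of (2). For the other direction, pass to a subsequence that realizes the $\liminf$ and along which the profiles of the maximizing permutations converge. The large deviation upper bound shows that the $\liminf$ is at least
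$$\min\sum_{a,b}\rho_a\rho_bJ^{ab}_{\beta^a\vee\beta^b}(Q_{ab}).$$
Here $J^{ab}$ is the rate function for $P_{ab}$, and the minimum is over admissible profiles and laws with $\|Q_{ab}-P_{ab}\|_\infty\le\epsilon$. The objective is jointly lower semicontinuous on a compact set. Hence this minimum tends to the right side of (2) as $\epsilon\downarrow0$.

For Corollary 1(i), note that $(\beta^a\vee\beta^b)_1=\beta^a_1\beta^b_1$ and that profiles on $\{1,2\}$ are closed under $\vee$. Now apply Theorem 2.

For (ii), the function $E_2^*(P,\cdot)$ is convex by (1) and vanishes at $1$. It is positive on $[0,1)$ by Proposition 1, so it is strictly decreasing. By Theorem 3, a minimizer must have $\beta_1=1-\delta$, with $\beta\vee\beta$ supported on $\{1,l\}$. Since $\beta_1>0$, this forces $\beta_l=\delta$. ∎

### F. Proof of Theorem 5

**1) Subgroup tests.** A *test* consists of a finite list $\mathcal W$ of words in a free group $F_d$ and a family $\mathcal D$ of sublists of $\mathcal W$. A point $v$ of a finite $F_d$-set *passes* if $\{w\in\mathcal W:wv=v\}\in\mathcal D$. The *value* of the test is the supremum, over finite $F_d$-sets, of the fraction of passing points. We use the following result.

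**Fact ([8], [9]).** From a Turing machine one can compute a test and a rational $\eta>0$ such that the value is $1$ if the machine halts, and at most $1-\eta$ otherwise.

In [8], a test is a finite probability distribution over such conditions, and this supremum is called its sofic value. Taking the conjunction of the conditions of positive probability gives the form above.

We may assume $d=3$, by a wreath product embedding of a familiar kind. Given an $F_d$-set $V$, write each generator as a product of two permutations of order at most two. Call these $s_1,\dots,s_{2d}$. On $V\times[4d]$, let $\gamma_0,\gamma_1$ permute the layers and generate all layer permutations. Let $\gamma_2$ act as $s_t$ on layer $t\le2d$, and trivially on the other layers.

If $\sigma$ exchanges layers $t$ and $t+2d$, then $(\gamma_2\sigma)^2$ acts as $s_t$ on these two layers and trivially elsewhere. A product of $2d$ of its conjugates acts as $s_t$ on every layer. So there are words in $\gamma_0,\gamma_1,\gamma_2$, independent of $V$, that realize $4d$ copies of $V$. Conversely, these words make every $F_3$-set into an $F_d$-set. Substituting them into $\mathcal W$ therefore preserves the value.

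**2) Tiles.** Index the generators by $j\in\mathbb Z_3$. Let $\mathbb B\subset F_3$ be a ball around the identity $1$, of positive radius, that contains $\mathcal W$. Put $B=|\mathbb B|$, and let $L\ge2B$ be an integer to be chosen later.

A *tile* is a map $\xi:\mathbb B\to\{0,\dots,L-1\}$ such that
$$\xi(1)=0\quad\text{or}\quad\{w\in\mathcal W:\xi(w)=\xi(1)\}\in\mathcal D .$$
Let $\mathcal T$ be the set of tiles, so that $|\mathcal T|\le L^B$. With $w$ ranging over the words for which $w,w\gamma_j\in\mathbb B$, put
$$\mathrm{out}_j(\xi)=(\xi(w\gamma_j))_w,\qquad\mathrm{in}_j(\xi)=(\xi(w))_w .$$
An assignment of tiles $(\xi_v)$ to an $F_3$-set *matches at* $(v,j)$ if $\mathrm{out}_j(\xi_v)=\mathrm{in}_j(\xi_{\gamma_jv})$. It is a *tiling* if it matches everywhere.

**Lemma 3.**

(a) If the value is $1$, some $F_3$-set with $N$ points has at least $(L/3)^N$ tilings.

(b) Suppose the value is at most $1-\eta$. Take any $F_3$-set with $N$ points and any $b$ exempt pairs $(v,j)$. Then at most $(B+1)^NL^{(1-\eta/2)N+2B^2b}$ assignments match at all the other pairs.

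*Proof.* (a) Give each failing point the color $y(v)=0$. Color the passing points one at a time with nonzero colors, so that $y(v)\ne y(wv)$ whenever $w\in\mathbb B$ and $wv\ne v$. Each step offers at least $L-B\ge L/2$ choices. Each such coloring gives a distinct tiling $\xi_v(w)=y(wv)$. It remains to take the passing fraction close enough to $1$.

(b) Put $y(v)=\xi_v(1)$. Call $v$ *affected* if $(wv,j)$ is exempt for some $w\in\mathbb B$ and some $j$. At most $Bb$ points are affected, and their tiles can be chosen in at most $L^{B^2b}$ ways. At an unaffected point, induction on word length gives $\xi_v(w)=y(wv)$. So it remains to count the colorings $y$.

Let $F\ge\eta N-Bb$ be the number of unaffected failing points. Each of them satisfies either $y(v)=0$, or $y(v)=y(wv)$ for some $w\in\mathcal W$ with $wv\ne v$. There are at most $(B+1)^N$ ways to choose these equations. View them as edges of a graph with one extra vertex of color $0$. A spanning forest has at least $F/2$ edges, so there are at most $L^{N-F/2}$ solutions. Multiplying the three counts proves the claim. ∎

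**3) A set that favors 3-cycles.** Choose a prime $q$ with $L^{9B^2}\le q\le2L^{9B^2}$. In $A=\mathbb F_q^4$, take the cone over the moment curve, as in Wenger's graphs [15]:
$$U=\{(t,tx,tx^2,tx^3):t\ne0,\ x\in\mathbb F_q\},\qquad u=|U|/|A|\ge q^{-3}.$$
Note that $U=-U$. Let $h_k$ be $|A|$ times the probability that $k$ independent uniform elements of $U$ sum to zero.

Any four of the $q$ lines forming $U$ have linearly independent directions. So a zero-sum triple lies on one line, and each element of $U$ starts exactly $q-2$ such triples. A zero-sum quadruple lies on one line or splits into two cancelling pairs, so there are at most $4|U|^2$ of them. It follows that
$$h_3=\frac{q^2(q-2)}{(q-1)^2}\in[q/2,\,q],\qquad h_k\le h_4\le\frac{4q^2}{(q-1)^2}\le9\quad(k\ge4).\tag{7}$$
For $h_k\le h_4$, observe that the law of a sum of four elements is largest at zero, by Cauchy–Schwarz. Further convolution cannot increase its maximum.

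Now let $a_t$, $t\in\mathbb Z_k$, be independent and uniform on $A$. Independently, let $i$ of the variables $d_t$ be independent and uniform on $U$, and let the others be zero. Put $\Delta_t=a_{t+1}+d_{t+1}-a_t$. Given $(d_t)$, the vector $(\Delta_t)$ is uniform subject to $\sum_t\Delta_t=\sum_td_t$. Hence any $k-1$ of the $\Delta_t$ are independent and uniform, and
$$\Pr(\Delta_t\in U\text{ for all }t)=u^kh_{k+i}.\tag{8}$$

**4) The law.** For $j\in\mathbb Z_3$, $\xi\in\mathcal T$, $a\in A$ and $s\in U$, define two kinds of triples:
$$\text{copy:}\quad\big((j,\xi,a),\ (j,\xi,a),\ (j,\mathrm{out}_j(\xi))\big),$$
$$\text{link:}\quad\big((j+1,\xi,a),\ (j-1,\xi,a+s),\ (j,\mathrm{in}_j(\xi))\big).$$
The $\mathbb Z_3$-entry of a symbol is its *position*. Let $R$ be the uniform law on copies. For a law $\nu$ on $\mathcal T$, let $Q_\nu$ be the law of a link with $j,a,s$ uniform and $\xi\sim\nu$, all independent. Put
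$$\theta=\frac1{\lceil\log_2q\rceil},\qquad P_\nu=(1-\theta)Q_\nu+\theta R,\qquad E_0=\log\frac{|\mathcal T|}{u\,(qL)^{1/3}} .$$
Let $\mathcal N$ be the finite set of laws on $\mathcal T$ whose entries are multiples of $\theta/|\mathcal T|$. Below, the original triples are called *sources* and the permuted triples are called *targets*.

**5) If the machine does not halt.** We show that every $\nu$ satisfies
$$E_3^*(P_\nu)\ge E_0+\tfrac\eta6\log L-\log\big(384(B+1)\big).\tag{9}$$

Fix discordant permutations. For small $\epsilon$, typicality implies that all targets outside some set $Z$ with $|Z|\le2\theta n$ are links. There are at most $2^n$ choices of $Z$, so fix one. Condition on the kinds and positions of all sources, and assume they are compatible with this event. The tiles and the $A$-entries remain independent.

The first two coordinates divide the sources and targets into cycles. Each cycle has $k$ sources and $k$ targets, where $k\ge2$ by discordance. We bound the probability that its $A$-entries meet the link conditions.

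- If the cycle has $z\ge1$ targets in $Z$, this probability is $u^{k-z}$.
- Otherwise, let $i$ of its sources be links. The second position minus the first is $0$ in a copy and $1$ in a link, modulo $3$. Summing around the cycle gives $k\equiv i\pmod3$. So either $k+i\ge4$ or $(k,i)=(3,0)$. In the first case the probability is at most $9u^k$, by (7) and (8). In the second it is at most $qu^3$, and we call the cycle *perfect*.

Let $N\le n/3$ be the number of perfect cycles. There are at most $n/2$ cycles in all, and $u^{-2\theta}\le64$. So the $A$-entries meet all conditions with probability at most $192^nu^nq^N$.

Next consider the tiles. For each $j$, a perfect cycle $v$ has one source of position $j$, and one target that requires a third symbol of position $j$. If that source sends its third symbol into a perfect cycle $v'$, set $\gamma_jv=v'$. This defines three partial injections, which are undefined on at most $n-3N$ pairs $(v,j)$. Extend them to permutations and exempt those pairs.

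The $3N$ sources in perfect cycles have independent uniform tiles. The link conditions force the three tiles in each cycle to coincide, and force the resulting assignment to match at all non-exempt pairs. By Lemma 3(b), the probability of typicality is at most
$$\big(384(B+1)u\big)^n\max_{0\le N\le n/3}\ q^N|\mathcal T|^{-3N}L^{(1-\eta/2)N+2B^2(n-3N)} .$$
Since $q\ge|\mathcal T|^3L^{6B^2}$, the expression increases with $N$. Setting $N=n/3$ gives (9).

**6) If the machine halts.** We show that some $\nu'\in\mathcal N$ satisfies
$$E_3^*(P_{\nu'})\le E_0+\log(6/\theta)+13.\tag{10}$$

Take the $F_3$-set $V$ from Lemma 3(a), with $|V|=N$. On the block $V\times\mathbb Z_3$, define the discordant permutations
$$\pi_1(v,j)=(v,j+1),\qquad\pi_2(v,j)=(v,j-1),\qquad\pi_3(v,j)=(\gamma_j^{-1}v,j).$$
Let $G$ be the event that each source $(v,j)$ is a copy of position $j$ and that all targets are links. For any $\nu'$, Lemma 3(a), (7) and (8) give
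$$\Pr(G)\ge\Big(\frac\theta{3|\mathcal T|}\Big)^{3N}\Big(\frac L3\Big)^N\Big(\frac{u^3q}2\Big)^N\ge e^{-3N(E_0+\log(6/\theta))}.$$

Given $G$, the expected empirical distribution of the targets is $Q_\nu$, where $\nu$ is the law of the tile at a uniform point of a uniform tiling. This uses the fact that all elements of $U$ start equally many zero-sum triples. Rounding $(1-\theta)\nu$ upward and adding any missing mass gives $\nu'\in\mathcal N$ with $\nu'\ge(1-\theta)\nu$. Hence
$$P_{\nu'}=(1-2\theta)Q_\nu+2\theta Q'$$
for some law $Q'\ll P_{\nu'}$. Every positive entry of $P_{\nu'}$ is at least $q^{-9}$.

Fill $(1-2\theta)n+O(1)$ indices with disjoint copies of the block, and require $G$ in each. By the law of large numbers, the empirical distribution of their targets tends to $Q_\nu$ in conditional probability.

On the remaining indices, use the cyclic shifts by $0$, $1$ and $2$. Require the sources there to equal a prescribed sequence from the support of $Q'$, with equal triples placed consecutively and with empirical distribution $Q'+o(1)$. The targets then also have empirical distribution $Q'+o(1)$. This requirement adds at most $18\theta\log q<13$ to the exponent, which proves (10).

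**7) The reduction.** Suppose that an algorithm as in the theorem exists. We may take $C$ to be an integer. Given a Turing machine, compute $B$ and $\eta$. Since $1/\theta=O(B^2\log L)$, we can also compute an $L$ for which the right side of (9) exceeds that of (10) by more than $2C+1$. Run the algorithm on the finitely many rational laws $P_\nu$, $\nu\in\mathcal N$. By (9) and (10), the smallest output decides whether the machine halts. This is a contradiction. ∎
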